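# Tail weight and the convergence rate of the Gibbs sampler for the random walk plus noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Gaussian random walk plus noise model, the relaxation time of the single move Gibbs sampler stays bounded as the length $n$ of the series grows. We ask which measurement densities share this property. We answer the question for a family with tails of order $\exp(-c|x|^\beta)$, which contains Student's $t$ at $\beta=0$, when the parameters are known and the data come from the model. For $\beta\ge2$ the relaxation time is bounded. For $1\le\beta<2$ it grows as a power of $\log n$, and we find the power and the constant. For $\beta<1$ it is at least a power of $n$, and at most a power of $n$ if the errors have a mean. With Student errors it exceeds $n^{0.38}$ with probability tending to one, whatever the degrees of freedom and the signal to noise ratio. The same lower bound holds when all the states are drawn jointly given scale mixture variables.

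KEYWORDS: Blocking; Convergence rates; Gibbs sampling; Heavy tails; Local level model; Markov Chain Monte Carlo; Poincaré inequality.

## 1 Introduction

Gibbs sampling is a standard way of smoothing state space models with non-Gaussian measurements. Carlin, Polson, and Stoffer (1992) updated the states one at a time. Shephard (1994) and Carter and Kohn (1994) conditioned on mixing variables which make the model Gaussian, so that all the states can be drawn together. In both cases we would like to know how the number of sweeps required depends on the length $n$ of the series.

Pitt and Shephard (1999), building on Roberts and Sahu (1997), settled this for the single move sampler and the Gaussian AR(1) plus noise model. The convergence rate has a limit below one as $n\to\infty$, even when the state is a random walk. They offered this calculation as a guide to non-Gaussian models. The random walk is the natural test of that guide, since only the measurements then prevent long stretches of the path from drifting. In this paper we ask how heavy the tails of the measurement error can be before the rate ceases to be bounded away from one, and what happens afterwards.

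The general theory does not decide this. Ascolani, Lavenant, and Zanella (2024) bound the rate of the random scan sampler for strongly log-concave targets by a condition number. For the errors of interest here that number is either of order $n^2$ or undefined. Zegarlinski (1996) and Menz and Nittka (2014) give functional inequalities, uniform in $n$, for chains with non-convex potentials. They need a quadratic confinement of each state which a random walk does not supply. Papaspiliopoulos and Roberts (2008) show that tail weight decides whether centered and uncentered samplers are geometrically ergodic for a fixed dataset. Closest in spirit, Agrawal, Grazzi, and Roberts (2026) study the local modes created by extreme observations in heavy tailed location models.

Section 2 treats log-concave errors. Within our family, the rate is bounded away from one only if the tails are Gaussian or lighter. Between Gaussian and exponential tails we obtain a closed form for the growth of the relaxation time. The upper bound reduces to the smallest eigenvalue of a random Schrödinger operator, and the power of $\log n$ for such eigenvalues is known from Biskup and König (2001). The new point is that the sampler attains this bound, including the constant.

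Section 3 treats heavier tails. Here the slowdown is polynomial in $n$, although the model is correctly specified. It is caused by rare short stretches of data which admit two competing explanations. The idea that rare regions govern relaxation is familiar for disordered magnets; see Cesi, Maes, and Martinelli (1997). We also show that two common forms of blocking do not remove the difficulty. All proofs are in the Appendix.

## 2 Analytic convergence rates for log-concave errors

We work with the model
$$
y_t=\alpha_t+\varepsilon_t,\qquad \alpha_t=\alpha_{t-1}+\eta_t,\qquad \eta_t\sim \mathrm{NID}(0,\sigma^2),\qquad t=1,\dots,n,
$$
with $\alpha_0=0$ and $n\ge2$. The $\varepsilon_t$ are independent of each other and of the states. Their density is proportional to $e^{-\psi}$, where $\kappa>0$ and
$$
\psi(x)=\frac{\kappa}{\beta}\left\{(1+x^2)^{\beta/2}-1\right\}\quad(\beta>0),\qquad \psi(x)=\frac\kappa2\log(1+x^2)\quad(\beta=0,\ \kappa>1).
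$$
Thus $\beta=2$ is Gaussian, $\beta=1$ is hyperbolic, and $\beta=0$ is a scaled Student law with $\kappa-1$ degrees of freedom. The density is log-concave exactly when $\beta\ge1$.

Write $\Delta h_t=h_t-h_{t-1}$, with $h_0=0$. The posterior $\Pi$ of the states has density proportional to $e^{-V}$, where
$$
V(h)=\sum_{t=1}^n\left\{\frac{(\Delta h_t)^2}{2\sigma^2}+\psi(y_t-h_t)\right\}.
$$
A sweep of the single move sampler draws $h_1,\dots,h_n$ in turn from their full conditionals. Its rate $\rho_n$ is the spectral radius of the sweep on the mean zero functions in $L^2(\Pi)$. Its relaxation time is
$$
T_n=1/(1-\rho_n).
$$
For $\beta=2$, the formula of Pitt and Shephard (1999) gives the limit $1+4/\{q(4+q)\}$, where $q=\kappa\sigma^2$ is the signal to noise ratio.

For other $\beta$, $T_n$ depends on the data. All probability statements refer to data drawn from the model, with $\beta,\kappa,\sigma$ fixed. "With high probability" means with probability tending to one as $n\to\infty$.

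For $1\le\beta<2$ we have $\psi''(x)\sim a|x|^{-k}$ as $|x|\to\infty$. Here $(a,k)=(\kappa(\beta-1),2-\beta)$ if $\beta>1$, and $(a,k)=(\kappa,3)$ if $\beta=1$. Put
$$
p=\frac\beta k,\qquad \Lambda=\frac{\kappa a^p}{\beta},\qquad B=\int_0^\pi\sin^{2p}\theta\,d\theta .
$$

**Theorem 1:** *(a) If $\beta\ge2$, then $T_n\le2+1/(\kappa\sigma^2)$ for every $n$ and every $y$.*

*(b) If $1\le\beta<2$, then $T_n/\tau_n\to1$ in probability, where*
$$
\tau_n=\left\{\frac{p^p\,\log n}{(p+1)^{p+1}B\,\Lambda\,\sigma^{2p}}\right\}^{2/(2p+1)} .
$$

Part (a) is a routine consequence of strong log-concavity and is included for comparison. In part (b) the power of $\log n$ is $2(2-\beta)/(2+\beta)$ for $1<\beta<2$. It jumps to $6/5$ at $\beta=1$, where the leading term of $\psi''$ vanishes. As an example, $\beta=3/2$ gives
$$
\tau_n=\left(\frac{81\log n}{20\pi\,\sigma^6\kappa^4}\right)^{2/7}.
$$
For fixed $n$, $\tau_n$ tends to $1/q$ as $\beta\uparrow2$, in agreement with the Gaussian formula for small $q$.

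The lower bound in (b) comes from a run of large errors of both signs. Their pulls on the path cancel, and each contributes almost no curvature. Over such a run the sampler behaves nearly as if there were no data.

## 3 Heavy tailed errors

### 3.1 The single move sampler

When $\beta<1$, a patch of outliers can give the posterior a second mode. The next result shows that the cost is polynomial.

**Theorem 2:** *Let $0\le\beta<1$.*

*(a) There is a $\gamma>0$ such that $T_n\ge n^\gamma$ with high probability. If $\beta=0$, this holds for every*
$$
\gamma<\frac{2}{3\sqrt3}=0.3849\ldots
$$

*(b) If $\beta>0$, or if $\beta=0$ and $\kappa>2$, there is a $C<\infty$ such that $T_n\le n^C$ with high probability.*

The Student exponent in (a) does not depend on $\kappa$ or $\sigma$. So the limits of long series and of many degrees of freedom cannot be exchanged. Part (b) concerns the full $L^2$ rate, and therefore covers modes of arbitrarily small posterior probability.

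### 3.2 Blocking

Pitt and Shephard (1999) recommend blocking for persistent series. Define
$$
L_n=\frac{\log n}{\log\log n}\quad(\beta=0),\qquad L_n=(\log n)^{(2-\beta)/(2+\beta)}\quad(0<\beta<1),
$$
and fix integers $b_n\ge1$ with $b_n=o(L_n)$. We consider two kinds of sampler.

(i) Each sweep partitions the states into blocks of at most $b_n$ elements, independently of their current values. Each block in turn is updated by a move which preserves $\Pi$.

(ii) Auxiliary variables $\omega$ are introduced so that the law of $h\mid\omega,y$ is log-concave. A sweep draws $\omega\mid h,y$ and then the whole vector $h\mid\omega,y$.

Kind (ii) includes the usual algorithm for Student errors, which alternates gamma precisions with the simulation smoother of de Jong and Shephard (1995).

**Theorem 3:** *Let $0\le\beta<1$. The exponent $\gamma$ in Theorem 2(a), which for $\beta=0$ is any number in $(0,2/(3\sqrt3))$, can be chosen so that the following holds with high probability. There is a set $K$ of paths, depending on $y$, whose indicator has equilibrium autocorrelation above $1/2$ at every lag up to $n^\gamma$, under every sampler of kind (i) or (ii). If $\beta=0$, then for any fixed $\delta_0>0$ we can also arrange that $K$ and its complement each have posterior probability at least $n^{-\delta_0}$.*

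### 3.3 Example: the trap for Student errors

Suppose the series is flat, except for a window in which three observations out of every four are raised by a large amount $H$. One explanation is that the level stayed flat and the raised observations are outliers. Another is that the level rose and the remaining quarter are outliers.

Let $\mathcal E=H\psi(H)^{1/2}/\sigma$. For a suitable window length, both explanations have negative log-probability about $(3\sqrt6/2)\mathcal E$. A series of length $n$ can therefore be expected to contain such a window as long as this quantity is below $\log n$.

To move between the two explanations, the path must climb to the raised observations before it gains anything from them. The climb costs a further $\sqrt2\,\mathcal E$. The ratio of the two costs is $2/(3\sqrt3)$, and the parameters of the model cancel.

## 4 Conclusion

For a random walk state, the Gaussian convergence rate lies at the edge of the range of tails for which it is a guide to long series. Within our family, heavier log-concave tails cost a power of $\log n$, and tails heavier than exponential cost at least a power of $n$. In the second case neither short blocks nor joint sampling given mixing variables removes the polynomial cost.

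We have not found the exact polynomial exponent, nor an upper bound for Student errors with at most one degree of freedom. The results are asymptotic, with error terms which decay slowly, so they should not be read as numerical predictions for moderate $n$.

## 5 Appendix

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on the model and on fixed small numbers such as $\delta$, but not on $n$. The Poincaré constant $C_\Pi$ is the least number such that $\operatorname{var}_\Pi F\le C_\Pi E_\Pi|\nabla F|^2$ for smooth $F$. We often use the fact that, if $h$ is drawn from $\Pi$, then $(h,y)$ has the same law as $(\alpha,y)$.

For the lower bounds we cut the series into $N=\lfloor n/(M+1)\rfloor$ segments of $M+1$ times. In the segment starting at $t_0$ put
$$
x_t=h_{t_0+t}-y_{t_0}\quad(0\le t\le M),\qquad d_t=y_{t_0+t}-y_{t_0}\quad(1\le t\le M).
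$$
When $h=\alpha$, the pairs $(x,d)$ from different segments are independent. Up to a normalising constant between $C^{-M}$ and $C^M$, their density is
$$
\exp\{-\psi(x_0)-U_d(x)\},\qquad U_d(x)=\sum_{t=1}^M\left\{\frac{(\Delta x_t)^2}{2\sigma^2}+\psi(d_t-x_t)\right\}. \tag{1}
$$
For a set $A$ of pairs $(x,d)$, $P(A)$ is its probability under (1). We write $A_j$ for the corresponding event in segment $j$.

Given a pattern $z\in\mathbb R^M$, let $D=\{\max_t|d_t-z_t|\le1\}$. Since $\psi(u+e)\le(1+\delta)\psi(u)+C$ for $|e|\le2$,
$$
P\big(D\cap\{\max_t|x_t|\le1\}\big)\ge C^{-M}\exp\{-(1+\delta)U_z(0)\}. \tag{2}
$$

### 5.1 Log-concave errors

**Proof of Theorem 1:**

We use lemmas 1 to 3, which follow this proof. For $\beta\ge2$ we have $\psi''\ge\kappa$, so $C_\Pi\le1/\kappa$ by Brascamp and Lieb (1976). Lemma 1 gives (a).

Now let $1\le\beta<2$. Put $m=p+1$ and $I(\lambda)=Bp^{-p}m^m\lambda^{-p-1/2}$. The definition of $\tau_n$ gives
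$$
\Lambda\sigma^{2p}I\{1/(u\tau_n)\}=u^{p+1/2}\log n\qquad(u>0). \tag{3}
$$
The Hessian of $V$ at $h$ is $\sigma^{-2}Q_{y-h}$, where
$$
Q_e(v)=\sum_{t=1}^n\{(\Delta v_t)^2+\sigma^2\psi''(e_t)v_t^2\},\qquad v_0=0 .
$$

*Upper bound.* Let $\lambda_*(e)\ge n^{-2}$ be the smallest eigenvalue of $Q_e$. For a smooth, strongly log-concave density, the Poincaré constant is at most the mean of the reciprocal of the smallest eigenvalue of the Hessian of its potential. This is the inequality of Veysseire (2010); for the Euclidean case see Arnaudon, Bonnefont, and Joulin (2018, Theorem 3.3, with $A=I$). Hence lemma 1 gives
$$
T_n\le2+E_\Pi\{1/\lambda_*(y-h)\}. \tag{4}
$$
Unconditionally, $y-h$ has the law of $\varepsilon$. Since $\psi\,(\psi'')^p\to\Lambda$ at infinity, the weights $w_t=\sigma^2\psi''(\varepsilon_t)$ satisfy
$$
w_t^{-p}\le(1+\delta)\psi(\varepsilon_t)/(\Lambda\sigma^{2p})+C .
$$

Apply lemma 3 with $\lambda=1/(u\tau_n)$ and $u\ge1$. Its intervals have length $O(\lambda^{-1/2})=o\{I(\lambda)\}$, and $Ee^{(1-\delta)\psi(\varepsilon_1)}<\infty$. Chernoff's bound, a union bound and (3) therefore give, for large $n$ and all $u\ge1$,
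$$
P\left\{\frac1{\lambda_*(\varepsilon)}>\frac{u\tau_n}{1-\delta}\right\}\le n^{1-(1-5\delta)u^{p+1/2}}+n^{-(1-5\delta)u^{p+1/2}/2}.
$$
Integrating over $u$, with $\delta$ small, shows that $E[\{\tau_n\lambda_*(\varepsilon)\}^{-1}-1-\delta']_+\to0$ for every $\delta'>0$. By (4) and Markov's inequality, $T_n\le(1+3\delta')\tau_n$ with high probability.

*Lower bound.* Fix $\delta\in(0,1)$. Let $M$ be a multiple of four and $\ell=M/\pi$, chosen so that $\ell^2/m^2\sim(1-\delta)\tau_n$. Define $H$ by $\sigma^2aH^{-k}=pm/\ell^2$, so that $H^k\asymp M^2$. For a small $\zeta>0$ take the pattern
$$
(z_{4i-3},z_{4i-2},z_{4i-1},z_{4i})=H\{\sin^{2/k}(4i/\ell)+\zeta\}\,(1,-1,-1,1).
$$
Then
$$
U_z(0)\sim\frac\kappa\beta H^\beta\ell\int_0^\pi(\sin^{2/k}\theta+\zeta)^\beta d\theta .
$$
At $\zeta=0$ the right side is $\Lambda\sigma^{2p}I(m^2/\ell^2)\sim(1-\delta)^{p+1/2}\log n$. Also $M=o(\log n)$. So, for small $\zeta$, (2) with a sufficiently small tolerance gives $NP(D)\to\infty$.

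We next show that, on $D$, the path is unlikely to approach the data. Fix $d\in D$ and write
$$
\psi(d_t-x_t)=\psi(d_t)-\psi'(d_t)x_t+R_t(x_t).
$$
By convexity $R_t\ge0$. Moreover $R_t(u)\le CM^{-2}u^2$ for $|u|\le\zeta H/2$.

Put $s_t=\sum_{i=t}^M\psi'(d_i)$. Summation by parts shows that the law of $x$ given $d$ is proportional to $e^{-\sum R_t}\mu$. Under $\mu$, $x_0$ has density proportional to $e^{-\psi(x_0)+s_1x_0}$, and the $\Delta x_t$ are independent $\mathrm N(\sigma^2s_t,\sigma^2)$ variables, independent of $x_0$.

Now $\psi'(d_t)=\psi'(z_t)+O(M^{-2})$. The tail sums of $(1,-1,-1,1)$ are $(0,-1,0,1)$, which themselves sum to zero. Hence $s_1=O(M^{-1})$, and all partial sums of the $s_t$ are $O(H^{\beta-1})$.

With $\mu$-probability at least $1/2$ we thus have $\max|x_t|\le C(H^{\beta-1}+M^{1/2})=o(H)$. On this event $\sum R_t\le C(1+H^{2\beta-2}/M)$. For $G=D\cap\{\max|x_t|>\zeta H/2\}$ it follows that
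$$
P(G\mid d)\le Ce^{CH^{2\beta-2}/M}\left(e^{-cH^\beta}+e^{-cH^2/M}\right)\le Ce^{-cM^{1/3}},
$$
where we used $\beta<2$ and $H\ge cM^{2/3}$.

By lemma 2 with $A=D$, with high probability some segment has $d\in D$ and $\Pi(G_j)\le M^{-3}$. Outside $G_j$ we have $|d_t-x_t|\ge H\{\sin^{2/k}(t/\ell)+\zeta/4\}$ for large $n$. Since $\psi''\le\kappa$, uniformly for $0<t<M$,
$$
\sigma^2E_\Pi\psi''(d_t-x_t)\le\frac{\{1+o(1)\}\,pm}{\ell^2\sin^2(t/\ell)}+O(M^{-3}).
$$
Let $v_t=\sin^m(t/\ell)$ on this segment and $v_t=0$ elsewhere. The function $v(\theta)=\sin^m\theta$ solves $-v''+pm\,v/\sin^2\theta=m^2v$. Convergence of Riemann sums therefore gives
$$
E_\Pi Q_{y-h}(v)\le\{1+o(1)\}(m^2/\ell^2)|v|^2 .
$$
Take $F=\sum v_th_t$. The Cramér–Rao inequality gives $\operatorname{var}F\ge\sigma^2|v|^4/E_\Pi Q_{y-h}(v)$. Also $\operatorname{var}(h_t\mid h_{\setminus t})\le\sigma^2/2$ for $t<n$, and $v_n=0$. Lemma 1 now yields $T_n\ge\{1-o(1)\}(1-\delta)\tau_n$. $\square$

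**Lemma 1:** *For every non-constant $F\in L^2(\Pi)$,*
$$
T_n\ge\frac{\operatorname{var}F}{2\sum_tE\operatorname{var}(F\mid h_{\setminus t})}.
$$
*Further, $T_n\le2+C_\Pi/\sigma^2$ if $\beta\ge1$, and $T_n\le2+C\,C_\Pi$ if $\beta<1$.*

**Proof of Lemma 1:** The updates $P_t=E(\cdot\mid h_{\setminus t})$ are orthogonal projections, and $P_s$ and $P_t$ commute unless $|s-t|=1$. We first reorder them, as is classical for Gauss–Seidel iterations.

Record an ordering by integers $i_t$, with $i_{t+1}-i_t=1$ if $P_t$ precedes $P_{t+1}$ and $-1$ otherwise. A factor with minimal $i_t$ can be commuted to the front. Moving it to the back preserves the spectral radius and raises $i_t$ by two. Repeating this, we reach an ordering in which $i_t$ takes only two values.

Thus $\rho_n$ is the spectral radius of $P_oP_e$, where $P_o$ and $P_e$ update all the odd and all the even states. On mean zero functions this equals $\|P_oP_e\|^2$, the squared maximal correlation (Liu, Wong, and Kong 1994). Since $\|P_o+P_e\|\le1+\|P_oP_e\|$,
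$$
(1-\rho_n^{1/2})\operatorname{var}F\le E\operatorname{var}(F\mid\text{even})+E\operatorname{var}(F\mid\text{odd})\le\sum_tE\operatorname{var}(F\mid h_{\setminus t}).
$$
The last step is the Efron–Stein inequality, as the states of one parity are conditionally independent. The first claim follows from $1-\rho_n\le2(1-\rho_n^{1/2})$.

Next let $F$ be a bounded function of the odd states, with mean zero and variance one. Put $F_1=E(F\mid\text{even})$ and $F_2=E(F_1\mid\text{odd})$. For even $t$,
$$
\partial_tF_1=\sigma^{-2}\sum_{s=t\pm1,\ s\le n}\operatorname{cov}(F,h_s\mid\text{even}).
$$
Bessel's inequality gives $|\nabla F_1|^2\le\Theta\operatorname{var}(F\mid\text{even})$. Here $\Theta=2\sigma^{-4}\sup n_s\operatorname{var}(h_s\mid h_{\setminus s})$, and $n_s$ is the number of neighbours of $s$ in $\{1,\dots,n\}$. The same bound holds with the parities exchanged.

If $\psi$ is convex then $\Theta\le2/\sigma^2$. If $\beta<1$, each full conditional is a Gaussian density times the exponential of a $\kappa$-Lipschitz function. Integration by parts bounds its variance, so $\Theta\le C$.

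The gradients of $F_1$ and $F_2$ involve different coordinates, so
$$
E|\nabla(F_1+F_2)|^2\le\Theta(1-\|F_2\|^2),\qquad \operatorname{var}(F_1+F_2)=\|F_1\|^2+3\|F_2\|^2\ge4\|F_2\|^2 .
$$
The supremum of $\|F_2\|$ over $F$ is $\rho_n$. Hence $4\rho_n^2\le\Theta C_\Pi(1-\rho_n^2)$, and $T_n\le2/(1-\rho_n^2)\le2+\Theta C_\Pi/2$. $\square$

**Lemma 2:** *Suppose that $NP(A)\to\infty$ and $P(G)=o\{r_nP(A)\}$. Then with high probability some segment $j$ has $\Pi(A_j)>0$ and $\Pi(G_j)\le r_n\Pi(A_j)$. One segment can be chosen to serve for two such pairs $(G,r_n)$.*

**Proof of Lemma 2:** Call $j$ bad if the conclusion fails for it. This depends only on $y$. The expected number of bad $j$ with $(\alpha,y)\in A_j$ is therefore
$$
\sum_jE\{\Pi(A_j)1_{j\text{ bad}}\}\le NP(G)/r_n=o\{NP(A)\}.
$$
The total number of $j$ with $(\alpha,y)\in A_j$ is binomial, and exceeds $NP(A)/2$ with high probability. For two pairs, add the two bounds. $\square$

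**Lemma 3:** *For $\delta\in(0,1)$ there is a $C_0$ such that the following holds for all sufficiently small $\lambda$ and all positive weights $w_t$. Suppose that $\sum w_t^{-p}\le(1-\delta)I(\lambda)$ over every interval of at most $C_0\lambda^{-1/2}$ times, and that half this bound holds when the interval ends at $n$. Then, whenever $v_0=0$,*
$$
Q(v):=\sum_{t=1}^n\{(\Delta v_t)^2+w_tv_t^2\}\ge(1-\delta)\lambda|v|^2 .
$$

**Proof of Lemma 3:** Take smooth cut-offs $\chi_j$ supported on intervals of this length, with $\sum_j\chi_j^2=1$ and $\sum_j(\Delta\chi_j)^2\le C\lambda/C_0^2$. Expanding the squares gives
$$
\sum_jQ(\chi_jv)\le Q(v)+C\lambda C_0^{-2}|v|^2 .
$$
So, taking $C_0$ large, it suffices to prove $Q(u)\ge\lambda|u|^2$ for $u\ge0$ supported on one interval, with $\max u=1$. The argument for this follows Sz.-Nagy (1941).

We may assume $\sum(\Delta u_t)^2<\lambda|u|^2\le C_0\lambda^{1/2}$. Then $\max|\Delta u_t|\to0$ as $\lambda\to0$, while $\sum|\Delta u_t|\le2C_0$.

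Put $b=\lambda^mp^pm^{-m}$, so that $bI(\lambda)=B\lambda^{1/2}$. The weighted arithmetic–geometric mean inequality gives $wu^2+bw^{-p}\ge\lambda u^{2p/m}$. Hence
$$
Q(u)-\lambda|u|^2\ge2\lambda^{1/2}\sum_t|\Delta u_t|\big(u_t^{2p/m}-u_t^2\big)^{1/2}-b\sum w_t^{-p},
$$
where the last sum is over the interval. The substitution $u=\sin^m\theta$ gives $\int_0^1(u^{2p/m}-u^2)^{1/2}du=B/4$. So each passage of $u$ between $0$ and $1$ contributes $\{B/2-o(1)\}\lambda^{1/2}$ to the first term. There are two passages, or at least one if the interval ends at $n$. In both cases the right side is non-negative for small $\lambda$. $\square$

### 5.2 Lower bounds for heavy tailed errors

**Proof of Theorems 2(a) and 3:**

Here $\psi$ is $\kappa$-Lipschitz. For large $H$ put
$$
L=\frac{H}{\sigma\psi(H)^{1/2}},\qquad \mathcal E=L\psi(H)=\frac{H^2}{\sigma^2L},\qquad S=\frac{3\sqrt6}2\,\mathcal E .
$$
Fix a small $\delta>0$ and choose $H$ so that $S=(1-\delta)\log n$. Then $L\asymp L_n$, and both $L$ and $H$ are $o(\mathcal E)$.

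Let $\{1,\dots,M\}$ consist of a window $W$ between two flanks. The length of $W$ is a multiple of four and is asymptotic to $2\sqrt6L$. Each flank has length asymptotic to $2L$. The pattern $z$ is zero on the flanks and repeats the group $(H,H,H,0)$ on $W$. Then $U_z(0)\sim S$.

Let $g$ vanish outside $W$. Inside $W$ let it rise linearly to $H$ over $\lceil(2/3)^{1/2}L\rceil$ times, stay at $H$, and fall back in the same way. The plateau costs $\psi(H)/4$ per time and the ramps cost at most $\psi(H)$ per time, apart from their increments. So
$$
U_z(g)\le\left\{\frac{\sqrt6}2+\frac32\left(\frac23\right)^{1/2}+\left(\frac32\right)^{1/2}+o(1)\right\}\mathcal E=S+o(\mathcal E). \tag{5}
$$

If $\beta=0$, put $r=1-2\delta$ and $r'=1-\delta$. If $\beta>0$, take $r'=2r<1$ so small that $3(1-u)^\beta+u^\beta\ge3$ on $[0,r']$. Define
$$
G=D\cap\left\{\max_W|x_t|>rH,\quad\#\{t\in W:|x_t|>r'H\}\le b_n\right\}.
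$$
We claim that
$$
\inf_GU_z\ge S+(c_1-5\delta)\mathcal E-o(\mathcal E), \tag{6}
$$
where $c_1>0$ does not depend on $\delta$, and $c_1=\sqrt2$ if $\beta=0$.

Replacing $x_t$ by $\min(|x_t|,H)$ does not increase $U_z$ and preserves $G$, so we may take $0\le x_t\le H$. We may also assume $U_z(x)\le10\mathcal E$, which forces $\max|\Delta x_t|=o(H)$.

Suppose $\beta=0$. Then $\psi(\delta H)\sim\psi(H)$, so the measurement terms with $z_t=H$ already contribute $S-o(\mathcal E)$. If $x_t>\delta H$ throughout a flank, that flank adds $\{2-o(1)\}\mathcal E$. Otherwise, start from a time in $W$ with $x_t>rH$, and go left to the nearest time with $x_t\le\delta H$, say $i$ steps away. At least $i/4-2$ of the intervening times have $z_t=0$. Those terms and the increments add at least
$$
\frac{(1-3\delta)^2H^2}{2\sigma^2i}+\left(\frac i4-2\right)\psi(\delta H)\ge\frac{1-3\delta}{\sqrt2}\,\mathcal E-o(\mathcal E).
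$$
The same holds on the right, which proves (6).

Suppose $\beta>0$. Then $\psi(uH)/\psi(H)\to u^\beta$ uniformly on $[0,1]$. By the choice of $r'$, all but $b_n$ of the groups contribute at least $\{3-o(1)\}\psi(H)$ each. This gives $S-o(\mathcal E)$. If $x_t>rH/2$ throughout the left flank, that flank adds $\{2(r/2)^\beta-o(1)\}\mathcal E$. Otherwise the increments add at least $r^2H^2/(8\sigma^2M)\ge c\mathcal E$. Again (6) follows.

In (1), use the factor $e^{-\psi(x_0)}$ and a fraction $\delta$ of the increment terms to integrate over $x$. This gives
$$
P(G)\le C^M\exp\{-(1-\delta)\inf_GU_z\}. \tag{7}
$$
Let $A=D\cap\{\max|x_t|\le1\}$. By (2), $NP(A)\to\infty$. Fix $0<\gamma<2c_1/(3\sqrt6)$; for $\beta=0$ this upper limit is $2/(3\sqrt3)$. By (2), (6) and (7), $P(G)\le n^{-\gamma-2\delta}P(A)$ if $\delta$ is small and $n$ is large. Lemma 2 supplies, with high probability, a segment with $d\in D$ and
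$$
\Pi(G_j)\le n^{-\gamma-\delta}\Pi(A_j),\qquad \Pi(A_j)>0 .
$$

On this segment let $K=\{\max_W|x_t|\le rH\}$ and $F=1_K$. Then $A_j\subset K$, while the translate $A_j+g$ lies outside $K$. For $h\in A_j$, (5) gives
$$
V(h+g)-V(h)\le U_z(g)-U_z(0)+O(M+H)\le o(\log n).
$$
Hence both $K$ and its complement have posterior probability at least $n^{-o(1)}\Pi(A_j)$, and
$$
\Pi(G_j)\le n^{-\gamma-\delta+o(1)}\operatorname{var}F. \tag{8}
$$

If a move of at most $b_n$ states changes $F$, then the path lies in $G_j$ either before or after the move. In equilibrium this has probability at most $2\Pi(G_j)$. Only moves which meet $W$ can change $F$. Thus $\sum_tE\operatorname{var}(F\mid h_{\setminus t})\le M\Pi(G_j)$, and lemma 1 with (8) proves Theorem 2(a). Likewise, a sweep of kind (i) changes $F$ with probability at most $2M\Pi(G_j)$.

For kind (ii) we use the dilation inequality of Lovász and Simonovits (1993) and Guédon (1999). It states that, for a log-concave probability $\mu$, a symmetric convex set $K$ and $u\ge1$,
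$$
1-\mu(uK)\le\{1-\mu(K)\}^{(u+1)/2}.
$$
Let $\mu$ be the law of $(x_t)_{t\in W}$ given $\omega$ and $y$. Take $u=r'/r$ and $\vartheta=(u-1)/2\le1$. Since $\{1-\mu(K)\}^\vartheta\le1-\vartheta\mu(K)$,
$$
\mu(uK\setminus K)\ge\vartheta\,\mu(K)\{1-\mu(K)\}.
$$
In equilibrium, two successive paths are independent given the intervening $\omega$. Also $uK\setminus K\subset G_j$. So a sweep changes $F$ with probability $2E[\mu(K)\{1-\mu(K)\}]\le2\Pi(G_j)/\vartheta$.

For either kind, one minus the autocorrelation at lag $i$ equals $P(F^{(0)}\ne F^{(i)})/(2\operatorname{var}F)$. By (8) this is at most $i\,n^{-\gamma-\delta+o(1)}$, which gives the first statement of Theorem 3.

For the last statement let $\beta=0$. We show that $U_z(x)\ge S-5\delta\mathcal E-o(\mathcal E)$ for every $x$, making the same reductions as for (6). This is clear if $x_t\le r'H$ throughout $W$. In any case each group costs at least $\{1-o(1)\}\psi(H)$, giving a base cost of $\{\sqrt6/2-o(1)\}\mathcal E$.

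Now look to the left of the first time in $W$ at which $x_t>r'H$. If the left flank stays above $\delta H$, it adds $\{2-o(1)\}\mathcal E$. Otherwise there is a climb from $\delta H$ to $r'H$ over some $i$ steps, during which each time costs $\{1-o(1)\}\psi(H)$. Beyond the base cost this adds, up to $o(\mathcal E)$,
$$
\frac{(1-2\delta)^2H^2}{2\sigma^2i}+\frac{3i}4\psi(H)\ge(1-2\delta)\frac{\sqrt6}2\,\mathcal E .
$$
The same holds to the right of the last such time, and the bound follows.

The argument for (7) now gives $P(D)\le n^{4\delta}P(A)$ for large $n$. Using $(D,n^{5\delta})$ as the second pair in lemma 2 yields $\Pi(A_j)\ge n^{-5\delta}$. It remains to take $\delta<\delta_0/6$. $\square$

### 5.3 The upper bound for heavy tailed errors

**Proof of Theorem 2(b):**

By lemma 1 it suffices to show that $C_\Pi\le n^C$ with high probability. We combine a drift towards a good set with a Poincaré inequality on that set, in the manner of Bakry, Barthe, Cattiaux, and Guillin (2008).

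Put $u=h-\alpha$, so that $u_0=0$ and
$$
V(u)=\sum_t\left\{\frac{(\Delta u_t+\eta_t)^2}{2\sigma^2}+\psi(u_t-\varepsilon_t)\right\}.
$$
We use three properties of $\psi$: it is $\kappa$-Lipschitz, $\psi(x+x')\le\psi(x)+\psi(x')+C$, and $\liminf_{x\to\infty}x\psi'(x)>2$.

*Step 1: the noise.* For a large constant $R$ and $0\le s\le1/2$ define
$$
Y_t(s)=\frac{3s\eta_t^2}{4\sigma^2}+1_{\{|\varepsilon_t|>\sqrt R\}}\big[\min\{\kappa s|\varepsilon_t|,\psi(\varepsilon_t)+C\}+3s\big].
$$
With high probability, for all intervals $J$ and all $s\le1/2$,
$$
\sum_J\{\eta_t^2+\psi(\varepsilon_t)\}\le C(|J|+\log n),\qquad \sum_JY_t(s)\le0.9\,s|J|+C\log n. \tag{9}
$$
The first bound follows from Chernoff's inequality and a union bound.

For the second, fix $\theta>0$ so small that $E\exp\{3\theta s\eta_t^2/(4\sigma^2)\}\le e^{0.8\theta s}$ and $E\{|\varepsilon_t|e^{\theta\psi(\varepsilon_t)}\}<\infty$. The latter is where $\kappa>2$ is needed when $\beta=0$. The inequality $e^x-1\le xe^x$ then gives $Ee^{\theta Y_t(s)}\le e^{0.9\theta s}$ for large $R$. Take a union bound over $J$ and over a grid of values of $s$ with mesh at most $1/n$. As $Y_t(s)$ increases with $s$, this covers all $s$. From now on we assume (9).

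*Step 2: a shrinking map.* Call an interval $J$ *anchored* for $u$ if $|u_t|\le R$ at each of its neighbours in $\{0,\dots,n\}$. For $0\le s\le1$ let $S_s$ apply
$$
f_s(x)=(1-s)x+s\arctan x
$$
to the coordinates in $J$. This map is injective. Changing variables shows that, for any event $A$ and non-negative functions $w$ and $\Phi$,
$$
E_\Pi\{1_A\,w(u)\,\Phi(S_su)\}\le\sup_A(we^{\Gamma_s})\,E_\Pi\Phi, \tag{10}
$$
where $\Gamma_s(u)=V(S_su)-V(u)-\sum_J\log f_s'(u_t)$.

An increment $\xi=\Delta u_t$ inside $J$ becomes $(1-\theta')\xi$, with $0\le\theta'\le s$. Moreover $\theta'\ge s/2$ if $|\xi|\ge2\pi$. Hence $(\xi+\eta_t)^2$ changes by at most
$$
-\theta'\xi^2-2\theta'\xi\eta_t\le\tfrac32s\eta_t^2-\tfrac16s\xi^21_{\{|\xi|\ge2\pi\}}.
$$
At an end of an anchored interval, the new increment differs from this form by at most $sR$. That adds at most $2sR|\xi|+2R|\eta_t|+R^2$, which is absorbed by half of the negative term and $C\log n$.

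Let $Z$ be the sum of $\xi^21_{\{|\xi|\ge2\pi\}}$ over the increments which meet $J$. For anchored $J$ we obtain
$$
\Gamma_s\le C\log n-csZ+\sum_J\left\{\frac{3s\eta_t^2}{4\sigma^2}+b_s(u_t,\varepsilon_t)\right\}, \tag{11}
$$
where $b_s(x,e)=\psi\{f_s(x)-e\}-\psi(x-e)-\log f_s'(x)$. We use this in two cases.

*Long excursions.* Suppose that $|u_t|>R$ throughout $J$, and that $s\le1/2$. If $|e|\le\sqrt R$ and $|x|>R$, then
$$
\partial_sb_s\le-(x-\arctan x)\,\psi'\{f_s(x)-e\}+\frac1{1-s}\le-1
$$
for large $R$. This is because $(x-\arctan x)/\{f_s(x)-e\}$ is uniformly close to $1/(1-s)$, and $\liminf x\psi'(x)>2$. So $b_s\le-s$ in this case.

For general $e$ we have $|f_s(x)-e|\le|x-e|+s|e|$. Therefore $b_s\le\min\{\kappa s|e|,\psi(e)+C\}+2s$. Fix $R$ now. By (9) and (11),
$$
\Gamma_s\le C\log n-csZ-0.1\,s|J| .
$$
Choose $\ell=\lceil C_1\log n\rceil$ with $C_1\ge1$ so large that $\Gamma_{1/2}\le-4\log n$ whenever $|J|\ge\ell$.

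*Short intervals.* Suppose that $|J|\le3\ell$. The function $\tilde\psi(x)=\psi(x)-\log(1+x^2)$ is eventually increasing in $|x|$, and $\tilde\psi\ge c\psi-C$. Also
$$
f_s'(x)=\frac{1+(1-s)x^2}{1+x^2}\ge c\,\frac{1+f_s(x)^2}{1+x^2}.
$$
Thus $b_s(x,e)\le\tilde\psi\{f_s(x)\}-\tilde\psi(x)+2\psi(e)+C$. Since $|f_s(x)|\le|x|$ and $f_1$ is bounded, (9) and (11) give
$$
\Gamma_s\le C\ell-csZ\quad(0\le s\le1),\qquad \Gamma_1\le C\ell-cZ-c\sum_J\psi(u_t).
$$

*Step 3: reaching the good set.* Let $\mathcal G$ be the set of $u$ such that $\sum_{J'}\{(\Delta u_t)^2+\psi(u_t)\}\le C_2\ell$ for every interval $J'$ of at most $\ell$ times.

Suppose $u\notin\mathcal G$. One possibility is that $u$ has a maximal run $J$ of at least $\ell$ times with $|u_t|>R$. Otherwise an offending interval lies in an anchored $J$ with $|J|\le3\ell$. In that case $\Gamma_1\le-4\log n$, provided $C_2$ is large.

So $\mathcal G^c$ is covered by at most $2n^2$ events $A$, each with a fixed anchored interval $J$ and a fixed $s_1\in\{1/2,1\}$. On each of them
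$$
e^{\Gamma_{s_1}}\le n^{-4},\qquad e^{\Gamma_s}\le n^Ce^{-csZ}\quad(s\le s_1).
$$
Anchoring also gives $|\partial_sS_su|^2\le\sum_Ju_t^2\le Cn^3(1+Z)$, and $(1+Z)e^{-csZ}\le C/s$.

Write $F(u)=F(S_{s_1}u)-\int_0^{s_1}\partial_sF(S_su)\,ds$. Minkowski's inequality and (10) give, in the norm of $L^2(\Pi)$,
$$
\|F1_A\|\le n^{-2}\|F\|+n^C\|\nabla F\|\int_0^1s^{-1/2}ds .
$$
Squaring and summing over the events shows that, for large $n$ and all smooth bounded $F$,
$$
\|F1_{\mathcal G^c}\|^2\le\tfrac12\|F\|^2+n^C\|\nabla F\|^2. \tag{12}
$$
In particular $\Pi(\mathcal G)\ge1/2$.

*Step 4: moving within the good set.* We use canonical paths with a complementary encoding, as in Jerrum and Sinclair (1989). If $u\in\mathcal G$, every interval of $\ell$ times contains one with $\psi(u_t)\le C_2$. The Cauchy–Schwarz inequality then gives $\max|u_t|\le C\ell$.

For $u,u'\in\mathcal G$ and real $\varrho\in[-\ell,n]$, put
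$$
z_t=\chi_tu_t+(1-\chi_t)u_t',\qquad \chi_t=\min[\max\{(t-\varrho)/\ell,0\},1].
$$
As $\varrho$ increases, $z$ moves from $u$ to $u'$ at speed at most $n^C$.

Fix $\varrho$, and let $J=\{t\in\{1,\dots,n\}:0<\chi_t<1\}$. Define
$$
\bar z_t=(1-\chi_t)u_t+\chi_tu_t'+\upsilon_t,
$$
where the $\upsilon_t$ are independent uniform variables on $[0,1]$ for $t\in J$, and zero elsewhere.

Away from $J$ and the increments which meet it, the terms of $V(z)+V(\bar z)$ are those of $V(u)+V(u')$. The remaining terms of $V(z)+V(\bar z)$ sum to at most $C\ell$. This follows from (9), the definition of $\mathcal G$, and $|\Delta\chi_t|\,|u_t-u_t'|\le C$. All terms of $V$ are non-negative, so the densities satisfy
$$
\Pi(u)\Pi(u')\le e^{C\ell}\,\Pi(z)\Pi(\bar z).
$$

Put $w=(u_t-u_t')_{t\in J}$. The linear map $(u,u',\upsilon)\mapsto(z,\bar z,w)$ has determinant $\pm1$. The possible values of $w$ have volume at most $e^{C\ell}$, since the first coordinate is $O(\ell)$ and the squared increments sum to $O(\ell)$.

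Integrate out $w$ and $\bar z$. The image of $\Pi\otimes\Pi$, restricted to $\mathcal G\times\mathcal G$, under $(u,u')\mapsto z$ then has density at most $e^{C\ell}\Pi(z)\le n^C\Pi(z)$. Applying the Cauchy–Schwarz inequality along the path gives
$$
\iint_{\mathcal G\times\mathcal G}\{F(u)-F(u')\}^2\,\Pi(du)\,\Pi(du')\le n^C\|\nabla F\|^2 .
$$

Finally, subtract from $F$ its mean on $\mathcal G$. Since $\Pi(\mathcal G)\ge1/2$, the last display gives $\|F1_{\mathcal G}\|^2\le n^C\|\nabla F\|^2$. Adding (12) yields $\operatorname{var}F\le\|F\|^2\le n^C\|\nabla F\|^2$, as required. $\square$
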